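\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\barE}{\bar E^-[0,1]}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks[4]

\begin{document}

\title[Minimax Rates for Complete Paths]{Minimax Rates for Complete Paths in $\delta$-Neighborhoods of Generalized Pareto Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
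The models for spatial extremes of \citet{dehap06} are given by a known kernel $\psi$ and a scale parameter $\beta$. \citet{aulfa11} estimated $\beta$ from $n$ iid processes in a $\delta$-neighborhood of the corresponding standard generalized Pareto process. Their estimator counts exceedances, and its rate is at best $n^{-\delta/(1+2\delta)}$.

We determine how far this rate can be improved, uniformly over a $\delta$-neighborhood with standardized margins and under a mild regularity condition on $\psi$. No estimator beats $n^{-\delta}$. This bound can be attained from complete paths if and only if $\psi$ is not strictly log-concave, and knowledge of $\delta$ is then not required. For the $t$ kernel, of the order of $n^{\delta/2}$ observation sites are necessary and sufficient to attain it. For the normal kernel, complete paths give no better rate than three sites: the minimax rate is $n^{-\delta/(1+\delta)}$, $(n\log n)^{-1/2}$ or $n^{-\delta/2}$ according as $\delta<1$, $\delta=1$ or $\delta>1$.
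\end{abstract}

\maketitle

\section{Introduction}

Let $\psi$ be a positive and symmetric probability density on $\R$, strictly decreasing on $[0,\infty)$, with distribution function $\Psi$. Write $\barE$ for the set of bounded functions $f\le0$ on $[0,1]$ with finitely many discontinuities. For $\beta>0$ and $I\subset[0,1]$ put
\[
T_\beta(f,I):=\int_{-\infty}^\infty\inf_{t\in I}\bigl(\abs{f(t)}\psi(s-\beta t)\bigr)\,ds,\qquad f\in\barE.
\]
The \textit{standard generalized Pareto process} (GPP) $\bfV$ with kernel $\psi$ and parameter $\beta$ satisfies $P(\bfV>f)=T_\beta(f,[0,1])$ if $\norm f_\infty$ is small. A process $\bfX\le0$ with continuous paths is in a \textit{$\delta$-neighborhood} of $\bfV$ if, for each such $f$,
\begin{equation}\label{C}
P(\bfX>cf)=P(\bfV>cf)\left(1+c^\delta K(f)+o(c^\delta)\right),\qquad c\downarrow0.\tag{C}
\end{equation}

\Citet{dehap06} proposed the normal, the double exponential and the $t$ density as kernels, and they estimated $\beta$ from finitely many sites; see also \citet{falk11}. \citet{aulfa11} passed to complete paths. Under \eqref{C} they estimated $\beta$ from the number of paths above a constant threshold, with rate at best $n^{-\delta/(1+2\delta)}$. They also proved that, in suitable submodels, this count is efficient for the point process of the exceedances $\sup_t(X_t/c)$. That point process retains only one number from each path. We ask what can be achieved when the whole path may be used.

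A minimax result needs a uniform version of \eqref{C}. Fix $\Theta=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$, and put $m:=2+4\beta_+\psi(0)$. Fix also $\delta,K_0>0$ and $\varepsilon_0\in(0,1/m]$. Let $\cP_\beta$ be the set of distributions of continuous processes $\bfX\le0$ with
\begin{equation}\label{Cu}
\abs{P(\bfX>f\text{ on }I)-T_\beta(f,I)}\le K_0\norm f_\infty^\delta\,T_\beta(f,I),\qquad f\in\barE,\ \norm f_\infty\le\varepsilon_0,\tag{C$'$}
\end{equation}
for $I=[0,1]$ and for every nonempty finite $I\subset[0,1]$.

We observe $n$ independent copies of $\bfX$ on a nonrandom \textit{design} $D$, which is $[0,1]$ or a finite set of sites and may depend on $n$. A rate $r_n$ is \textit{attainable} if some estimator satisfies $\widehat\beta_n-\beta=O_P(r_n)$ uniformly in $\beta\in\Theta$ and $P\in\cP_\beta$. It is the \textit{minimax rate} if, in addition, $\liminf_n\cR_n(cr_n)>0$ for some $c>0$, where
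\[
\cR_n(r):=\inf_{\widehat\beta_n}\,\sup_{\beta\in\Theta}\,\sup_{P\in\cP_\beta}P\bigl(|\widehat\beta_n-\beta|\ge r\bigr).
\]
Our estimators use \eqref{Cu} only for $I=D$. The processes in our lower bounds satisfy \eqref{Cu} for all $I$, and they satisfy \eqref{C} as well.

Put $\ell:=\log\psi$. We assume throughout that
\begin{equation}\label{A}
\begin{gathered}
\psi(s)=e^{-\abs s}/2,\quad\text{or else}\\
\ell\in C^2(\R),\quad L:=\sup\abs{\ell''}<\infty,\quad\lim_{s\to\infty}\ell'(s)\text{ exists in }[-\infty,0].
\end{gathered}\tag{A}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that $n^{-\delta}$ is a lower bound for each such kernel, and that complete paths attain this bound if and only if $\ell$ is \textit{not} strictly concave. Theorem~\ref{thm:normal} shows that for smooth and strongly concave $\ell$ the minimax rate is
\[
\rho_n:=\begin{cases}n^{-\delta/(1+\delta)},&\delta<1,\\ (n\log n)^{-1/2},&\delta=1,\\ n^{-\delta/2},&\delta>1.\end{cases}
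\]
Theorem~\ref{thm:sites} determines the number of sites that can replace a complete path, for a class of kernels that contains the $t$ densities. The three classical models thus behave in three different ways.

\medskip
\begin{center}
\begin{tabular}{lcl}
\hline
kernel & minimax rate for complete paths & sites giving the same rate\\
\hline
normal & $\rho_n$ & any three\\
double exponential & $n^{-\delta}$ & a fixed, sufficiently fine grid\\
$t$ & $n^{-\delta}$ & order $n^{\delta/2}$, and not fewer\\
\hline
\end{tabular}
\end{center}
\medskip

\noindent For $\delta=1$, for instance, the rate $n^{-1/3}$ improves to $n^{-1}$ in the $t$ model, but only to $(n\log n)^{-1/2}$ in the normal model.

The reason for the dichotomy is as follows. If $\ell$ is not strictly concave, there are two threshold functions, living on disjoint intervals, such that on a set of positive probability a path of the GPP exceeds one exactly when it exceeds the other. Condition \eqref{C} forces $\bfX$ to obey this identity up to an error of order $c^\delta$, and the identity can be solved for $\beta$ on a single extreme path. If $\ell$ is strictly concave, each path can be given a random parameter of its own, with fluctuations larger than $c^\delta$, without leaving the neighborhood.

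The rate $n^{-\delta/(1+2\delta)}$ is the usual benchmark for tail dependence. \citet{dreeshuang98} showed that it is optimal for nonparametric estimation of the stable tail dependence function. Parametric procedures built on the empirical version of this function, such as that of \citet{ekks16}, converge at the same square root of the number of exceedances. These papers, like \citet{dehap06}, allow unknown margins; we follow \citet{aulfa11} in taking them as standardized. That triples of sites are much more informative than pairs when the normal model holds exactly was found by \citet{genton11}; see also \citet{huser13}. For \textit{discrete} spectral measures, \citet{zhang23} obtained minimax rates in linear factor models, and \citet{gissibl21} and \citet{routh26} obtained fast estimators from ratios of components. The spectral measures of the normal and the $t$ model have no atoms, and we know of no published minimax bounds for $\beta$ from complete paths.

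Section~\ref{sec:tools} provides the tools for the upper bounds. The estimators are constructed in Section~\ref{sec:estimation}. Section~\ref{sec:lower} contains the lower bounds and the three theorems mentioned above.

\section{Auxiliary Results}\label{sec:tools}

From now on, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on $\beta$, on $P\in\cP_\beta$, or on $f$ and $I$ in \eqref{Cu}.

We work with $\bfY:=-\log\abs{\bfX}$, whose paths are continuous with values in $(-\infty,\infty]$. Put
\[
y_{r,s,\beta}(t):=r+\ell(s-\beta t),
\]
and let $\mu_\beta$ be the image of the measure $e^{-r}\,dr\,ds$ on $\R^2$ under $(r,s)\mapsto y_{r,s,\beta}$. Integration with respect to $r$ gives
\[
\mu_\beta(y>g\text{ on }D)=T_\beta(-e^{-g},D).
\]
A \textit{cell} of level $x$ and order $k$ is the intersection of $\set{y>x\text{ on }D}$ with at most $k$ sets, each of which is $\set{y>g\text{ on }J\cap D}$ or its complement, for some continuous $g$ and some closed interval or point $J$.

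\begin{lemma}\label{lem:cell}
If $A$ is a cell of level $x\ge-\log\varepsilon_0$ and order $k$, then for $P\in\cP_\beta$
\[
\abs{P(\bfY\in A)-\mu_\beta(A)}\le2^kK_0\,e^{-(1+\delta)x}.
\]
\end{lemma}

\begin{proof}
The indicator of $A$ is a signed sum of at most $2^k$ indicators of sets $\set{y>g\text{ on }D}$, where $g\ge x$ is bounded and has finitely many discontinuities. Apply \eqref{Cu} to $f=-e^{-g}$, and note that $T_\beta(f,D)\le\norm f_\infty\le e^{-x}$.
\end{proof}

The counting estimator allows us to work locally in $\beta$.

\begin{lemma}\label{lem:local}
Suppose that the diameter of $D$ is positive and does not depend on $n$. If every $\beta_0\in\Theta$ has a neighborhood on which $r_n$ is attainable, then $r_n$ is attainable on $\Theta$.
\end{lemma}

\begin{proof}
By unimodality, $\inf_{t\in D}\psi(s-\beta t)$ is attained at $\min D$ or $\max D$. As in \citet[Lemma~2.3]{aulfa11}, this gives $T_\beta(-u,D)=2u\Psi(-\beta\operatorname{diam}(D)/2)$ for constants $u>0$. By \eqref{Cu} and Chebyshev's inequality, the number of paths above $-n^{-1/2}$ on $D$ therefore yields a uniformly consistent estimator of $\beta$.

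Choose finitely many intervals on which $r_n$ is attainable and whose middle halves cover $\Theta$. Use the local estimator of an interval whose middle half contains the preliminary estimate. This interval contains $\beta$ with probability tending to one, uniformly.
\end{proof}

\begin{lemma}\label{lem:top}
Let $\cE$ be a measurable set of paths, and let $H$ and $Z\ge0$ be real measurable functions on $\cE$. Suppose that for all $z\ge C$
\[
P(\bfY\in\cE,\,H(\bfY)>z)\ge ce^{-z},\qquad
E\bigl(Z(\bfY)\,1(\bfY\in\cE,\,H(\bfY)>z)\bigr)\le Ce^{-(1+\delta)z}.
\]
Let $\bfY^*$ maximize $H$ among those of $n$ independent copies of $\bfY$ which lie in $\cE$. Then $\bfY^*$ exists with probability tending to one and $Z(\bfY^*)=O_P(n^{-\delta})$, uniformly for given $c$ and $C$.
\end{lemma}

\begin{proof}
Take $z=\log(n/A)$ with $A>0$ and $n$ large. The probability that no copy lies in $\cE\cap\set{H>z}$ is at most $e^{-cA}$. By Markov's inequality, the probability that some copy in this set has $Z>A'n^{-\delta}$ is at most $CA^{1+\delta}/A'$. Choose first $A$ and then $A'$ large.
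\end{proof}

\section{Estimation of $\beta$}\label{sec:estimation}

Let $D_d:=\set{0,1/d,\dots,1}$ if $d$ is a power of two, and let $D_\infty:=[0,1]$. Given a function $G$ and two closed intervals $J_1,J_2$, we define for a path $y$
\[
M_{i,b}(y):=\min_{t\in J_i\cap D}\bigl(y(t)-G(bt)\bigr),\qquad\Delta_b(y):=M_{2,b}(y)-M_{1,b}(y).
\]
The next lemma provides the two threshold functions announced in the introduction. Note that part (i) holds for arbitrary paths.

\begin{lemma}\label{lem:twin}
Suppose that $\ell$ is not strictly concave, and let $\beta_0\in\Theta$. There exist $G\in C^1(\R)$, disjoint closed intervals $J_1,J_2\subset(0,1)$, a finite set $Q\subset[0,1]$ of dyadic rationals that contains $0$ and the endpoints of $J_1,J_2$, a compact interval $\Theta_0$ around $\beta_0$, and numbers $s_0\in\R$, $\theta\in(0,1)$, such that the following holds for every design $D=D_d\supset Q$, $d\le\infty$.
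\begin{itemize}
\item[(i)] If $y$ is finite on $Q$, then $\abs{\Delta_b(y)-\Delta_{b'}(y)}\ge c\abs{b-b'}$ for $b,b'\in\Theta_0$.
\item[(ii)] Put $y_0(t):=\ell(s_0-\beta_0t)-\ell(s_0)$. If $\beta\in\Theta_0$ and $y=y_{r,s,\beta}$ satisfies $\abs{y-y(0)-y_0}<\theta$ on $Q$, then $\abs{\Delta_\beta(y)}\le\epsilon_d$.
\end{itemize}
Here $\epsilon_d=0$ if $\ell$ is affine on some interval, and $\epsilon_d=Cd^{-2}$ otherwise.
\end{lemma}

\begin{proof}
\textit{Step 1.} We find $s_0$, points $0<t_1<t_2<1$, a number $p\ne0$ and a function $G$ with three properties. The function $y_0$ is not linear; we have $G'(\beta_0t_i)=-p$ for $i=1,2$; and for all sufficiently short intervals $J_i$ with dyadic endpoints and with $t_i$ in their interior, there is a neighborhood $\mathcal U$ of $(s_0,\beta_0)$ such that
\begin{equation}\label{eq:twin}
\abs{\Delta_\beta(y_{r,s,\beta})}\le\epsilon_d,\qquad(s,\beta)\in\mathcal U,\ r\in\R,
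\end{equation}
whenever $D_d$ contains these endpoints.

Suppose first that $\ell$ is affine on some interval, and take a maximal one. Since $\ell$ is even and strictly decreasing on $[0,\infty)$, its slope $p$ on this interval is not zero, and the interval has a finite endpoint. Choose $s_0$ so that this endpoint is the center of $(s_0-\beta_0,s_0)$. Then $y_0$ is not linear. Choose $t_1<t_2$ with $s_0-\beta_0t_i$ in the interior of the interval, and put $G(x):=-px$. For $(s,\beta)$ near $(s_0,\beta_0)$, the function $\ell(s-\beta t)-G(\beta t)$ is constant on $J_1\cup J_2$. This gives \eqref{eq:twin} with $\epsilon_d=0$.

Suppose now that $\ell$ is nowhere affine, so that $\ell\in C^2(\R)$. If $\ell'$ were monotone on every open interval of length $\beta_0$, it would be strictly monotone on $\R$, and $\ell$ would be strictly concave. Hence $\ell'$ is not monotone on some interval $(s_0-\beta_0,s_0)$, and there is an interval of values each of which $\ell'$ takes at least twice there. By Sard's theorem one of them, $p\ne0$, is a regular value. We obtain $t_1<t_2$ with
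\[
\ell'(s_0-\beta_0t_i)=p,\qquad\ell''(s_0-\beta_0t_i)\ne0.
\]
Put
\[
\gamma(s):=p(s-s_0)-L(s-s_0)^2,\qquad G(x):=\min_{\sigma\in\R}\bigl(\ell(\sigma-x)-\gamma(\sigma)\bigr).
\]
Up to translations, $G$ is an envelope of $\ell$ in the sense of \citet{moreau65}. The function to be minimized has second derivative at least $L$, so its minimizer $\sigma(x)$ is unique and continuously differentiable, and $G'(x)=-\ell'(\sigma(x)-x)$. As $\sigma(\beta_0t_i)=s_0$, we get $G'(\beta_0t_i)=-p$.

By the implicit function theorem, the equation $\ell'(s-x)=\gamma'(s)$ has continuous solutions $x_i=x_i(s)$ near $s_0$ with $x_i(s_0)=\beta_0t_i$. Taylor's formula gives, for all $\sigma$ and $x$,
\[
\ell(\sigma-x)\ge\ell(s-x_i)+\gamma'(s)\bigl(\sigma-s-(x-x_i)\bigr)-L(\sigma-s)^2-L(x-x_i)^2.
\]
Subtracting $\gamma(\sigma)$ yields $G(x)\ge\ell(s-x_i)-\gamma(s)-\gamma'(s)(x-x_i)-L(x-x_i)^2$. Together with the definition of $G$ and Taylor's formula for $\ell(s-x)$, this implies
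\[
0\le\ell(s-x)-G(x)-\gamma(s)\le2L\bigl(x-x_i(s)\bigr)^2,\qquad x\in\R,\ i=1,2.
\]
For $(s,\beta)$ near $(s_0,\beta_0)$, the point $x_i(s)/\beta$ lies in $J_i$, and hence within $1/d$ of $J_i\cap D$. Both $M_{1,\beta}(y_{r,s,\beta})$ and $M_{2,\beta}(y_{r,s,\beta})$ therefore lie between $r+\gamma(s)$ and $r+\gamma(s)+2L\beta^2d^{-2}$. This proves \eqref{eq:twin}.

\textit{Step 2.} Choose $J_1,J_2$ and $\Theta_0$ so short that
\[
\abs{tG'(bt)+pt_i}\le\abs p(t_2-t_1)/4,\qquad t\in J_i,\ b\in\Theta_0.
\]
The difference quotients of $b\mapsto M_{i,b}(y)$ then differ from $pt_i$ by at most $\abs p(t_2-t_1)/4$. This proves (i), with $c=\abs p(t_2-t_1)/2$.

\textit{Step 3.} We claim that, if $Q$ is large and $\theta$ and $\Theta_0$ are small enough, every path as in (ii) coincides on $J_1\cup J_2$ with some $y_{r',s',\beta}$, $(s',\beta)\in\mathcal U$. Then (ii) follows from \eqref{eq:twin}.

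If the claim fails, there are counterexamples $(s_k,\beta_k)$ with $\beta_k\to\beta_0$ and $\ell(s_k-\beta_kt)-\ell(s_k)\to y_0(t)$ for all dyadic $t$. Along a subsequence with $s_k\to\pm\infty$, the limit would be linear or infinite by \eqref{A}. We may thus assume that $s_k\to s^*\in\R$. Then $\ell(s^*-x)-\ell(s_0-x)$ is constant for $x\in[0,\beta_0]$. For large $k$ and all $t\in J_1\cup J_2$, the point $x=\beta_kt-(s_k-s^*)$ lies in $[0,\beta_0]$. So $s'=s_k-s^*+s_0$ has the required property, a contradiction.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:upper}
Assume \eqref{A}, and suppose that $\ell$ is not strictly concave. There is $d_0$ such that the rate $n^{-\delta}+d_n^{-2}$ is attainable on the designs $D_{d_n}$, $d_0\le d_n\le\infty$. If $\ell$ is affine on some interval, the term $d_n^{-2}$ can be omitted. The estimator depends only on $\psi$, $\Theta$ and the design. For complete paths, its error is $O_P(n^{-\delta})$ also for each single process that satisfies \eqref{C} with $\beta\in\Theta$.
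\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local} we may assume that $\beta\in\Theta_0$, in the notation of Lemma~\ref{lem:twin}. Choose $d_0$ so that $D_{d_0}$ contains the finitely many sets $Q$ involved. Put $c_0:=1+\norm{y_0}_\infty$ and
\[
\cE:=\set{y:\ y(0)<\infty,\ \abs{y-y(0)-y_0}<\theta/4\text{ on }Q,\ y>y(0)-c_0\text{ on }D}.
\]
Let $\bfY^*$ be the observation in $\cE$ with the largest value at $0$, and define
\[
\widehat\beta_n:=\operatorname*{arg\,min}_{b\in\Theta_0}\abs{\Delta_b(\bfY^*)};
\]
if there is no such observation, put $\widehat\beta_n:=\beta_0$. Lemma~\ref{lem:twin}(i) gives $c|\widehat\beta_n-\beta|\le2\abs{\Delta_\beta(\bfY^*)}$. It therefore suffices to verify the conditions of Lemma~\ref{lem:top} for $H(y)=y(0)$ and $Z=(\abs{\Delta_\beta}-\epsilon_d)_+$.

The set $\cE\cap\set{y(0)>z}$ contains the cell
\[
\set{y-z-y_0\in(0,\theta/4]\text{ on }Q,\ y>z+\theta/4-c_0\text{ on }D}.
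\]
If $\Theta_0$ is small, this cell contains $y_{r,s,\beta}$ for all $(r-z,s)$ in a fixed neighborhood of $(\theta/8-\ell(s_0),s_0)$. Its $\mu_\beta$-measure is thus at least $ce^{-z}$, and Lemma~\ref{lem:cell} yields the first condition.

For the second condition, write
\[
Z=\sum_{i\ne j}\int_{-\infty}^\infty1\bigl(M_{j,\beta}\le x<M_{i,\beta}-\epsilon_d\bigr)\,dx.
\]
Since $Q$ meets $J_1$ and $J_2$, there is a constant $C_0$ with $\abs{M_{i,\beta}(y)-y(0)}\le C_0$ on $\cE$. If $y\in\cE$ and the indicator equals one, then $\abs{y(0)-x}\le C_0$. Hence $y(0)-x-k\theta/4\in(0,\theta/4]$ for an integer $k$ with $\abs k\le1+4C_0/\theta$, and $y$ belongs to the cell
\begin{align*}
A_{x,k,i}:=\bigl\{&y>x-C_0-c_0\text{ on }D,\quad M_{j,\beta}(y)\le x<M_{i,\beta}(y)-\epsilon_d,\\
&y-x-k\theta/4-y_0\in(-\theta/2,\theta/2]\text{ on }Q\bigr\}.
\end{align*}
By Lemma~\ref{lem:twin}(ii), this cell contains no path $y_{r,s,\beta}$. Thus $\mu_\beta(A_{x,k,i})=0$, and Lemma~\ref{lem:cell} gives, for large $z$,
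\[
E\bigl(Z\,1(\bfY\in\cE,\,Y_0>z)\bigr)\le\sum_{k,i}\int_{z-C_0}^\infty P(\bfY\in A_{x,k,i})\,dx\le Ce^{-(1+\delta)z}.
\]

Finally, let $D=[0,1]$ and fix $\beta$. All cells used above are vertical translates of finitely many cells, and Lemma~\ref{lem:local} uses constant thresholds. So the proof involves only positive multiples of finitely many functions $f$. For these, \eqref{C} implies the bound of Lemma~\ref{lem:cell} at all high levels, with some constant $K_0$.
\end{proof}

We turn to kernels that behave like the normal density:
\begin{equation}\label{N}
\ell\in C^3(\R),\qquad\sup_{s\in\R}\ell''(s)<0.\tag{N}
\end{equation}

\begin{prop}\label{prop:three}
Assume \eqref{A} and \eqref{N}. The rate $\rho_n$ is attainable on every fixed design that contains three sites $t_1<t_2<t_3$.
\end{prop}

\begin{proof}
We work near $\beta_0\in\Theta$. Put $v(y):=(y(t_j))_{j\le3}$ and $s_0:=\beta_0t_2$. Since $\ell'(0)=0$, the Jacobian determinant of $(r,s,\beta)\mapsto v(y_{r,s,\beta})$ at $(0,s_0,\beta_0)$ is
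\[
\pm(t_3-t_1)\,\ell'(s_0-\beta_0t_1)\,\ell'(s_0-\beta_0t_3)\ne0.
\]
Let $b(\cdot)$ be the third component of the local $C^3$ inverse, on a ball $O$ of diameter less than one around $v_0:=v(y_{0,s_0,\beta_0})$. The function $\ell(s-\beta t_3)-\ell(s-\beta t_1)$ is strictly increasing in $s$. So, if $O$ is small and $\beta$ is near $\beta_0$, then $v(y_{r,s,\beta})\in O$ forces $(r,s)$ to be near $(0,s_0)$. It then follows that $b(v(y_{r,s,\beta}))=\beta$ and that $y_{r,s,\beta}>-c_0$ on $[0,1]$, for a constant $c_0$.

Take a smooth function $0\le\chi\le1$ with compact support in $O$ and with $\chi=1$ near $v_0$. For $k\in\N$ put
\[
\chi_k(y):=\chi(v(y-k))\,1(y>k-c_0\text{ on }D),\qquad b_k(y):=b(v(y-k)).
\]
The functions $\chi_k$ have disjoint supports. Every $F\in C^3$ with compact support in $O$ satisfies
\[
F(v)=\int\partial_1\partial_2\partial_3F(v')\,1(v>v')\,dv'.
\]
By Lemma~\ref{lem:cell}, the integrals of $F(v(y-k))\,1(y>k-c_0\text{ on }D)$ with respect to the distribution of $\bfY$ and with respect to $\mu_\beta$ thus differ by $O(e^{-(1+\delta)k})$. We apply this to $F=\chi\cdot(b-\beta)^j$, $j=0,1,2$, and we apply Lemma~\ref{lem:cell} to a small box around $v_0$. For large $k$ we obtain
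\begin{equation}\label{eq:moments}
\begin{gathered}
ce^{-k}\le P(\chi_k=1)\le E(\chi_k)\le Ce^{-k},\\
\abs{E\bigl(\chi_k(b_k-\beta)\bigr)}+E\bigl(\chi_k(b_k-\beta)^2\bigr)\le Ce^{-(1+\delta)k}.
\end{gathered}
\end{equation}

For $\delta>1$, apply Lemma~\ref{lem:top} to $\cE=\bigcup_k\set{\chi_k=1}$, with $H=k$ and $Z=(b_k-\beta)^2$ on $\set{\chi_k=1}$. The estimator $b_{H(\bfY^*)}(\bfY^*)$ has error $O_P(n^{-\delta/2})$.

For $\delta\le1$, we use weights $a_k$ and put
\[
\widehat\beta_n:=\frac{\sum_{i\le n}\sum_ka_k(\chi_kb_k)(\bfY^{(i)})}{\sum_{i\le n}\sum_ka_k\chi_k(\bfY^{(i)})}=:\beta+\frac{S_1}{S_0},
\]
where $S_0$ is the denominator.

If $\delta<1$, take $a_k=1$ for $k=\lfloor(\log n)/(1+\delta)\rfloor$ and $a_k=0$ otherwise. By \eqref{eq:moments}, $S_1$ has bounded mean and variance, and $S_0\ge cn^{\delta/(1+\delta)}$ with probability tending to one.

If $\delta=1$, take $a_k=e^k$ for $\frac23\log n\le k\le\frac56\log n$ and $a_k=0$ otherwise. Then \eqref{eq:moments} gives
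\[
E(S_0)\ge cn\log n,\quad\operatorname{Var}(S_0)\le Cn^{11/6},\quad\abs{E(S_1)}\le Cn^{1/3},\quad\operatorname{Var}(S_1)\le Cn\log n.
\]
In both cases $S_1/S_0=O_P(\rho_n)$ uniformly, and Lemma~\ref{lem:local} applies.
\end{proof}

\section{Lower Bounds and Minimax Rates}\label{sec:lower}

The classical lower bounds of \citet{hallwelsh84} and \citet{dreeshuang98} compare two distributions that differ only far out in the tail. In the present model this alone gives the bound $n^{-\delta}$. To get more, we blur the parameter of each path by symmetric noise. The resulting error in \eqref{Cu} is a second difference, which has to be controlled for all threshold functions at once.

Put
\[
q(s):=\frac2m\max_{0\le x\le2\beta_+}\psi(s-x),\qquad
\Lambda(s):=1+\operatorname*{ess\,sup}_{0\le x\le2\beta_+}\abs{\ell'(s-x)}.
\]
Then $q$ is a probability density. By \eqref{A}, either $\Lambda$ is bounded, or $\Lambda$ grows at most linearly and $q$ decays at least exponentially. Hence $\int q\Lambda^2<\infty$. Fix $b_0\in(0,\beta_-/2]$, with $b_0\sup\Lambda\le\log2$ if $\Lambda$ is bounded.

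A \textit{deformation} for the design $D$ assigns to each $\beta\in\Theta$ continuous functions $\Gamma(s,b,t)$, $\abs{b-\beta}\le b_0$, and $\dot\Gamma(s,t)$, such that $\Gamma(s,\beta,t)=0$,
\begin{equation}\label{eq:onD}
\Gamma(s,b,t)=\ell(s-bt)-\ell(s-\beta t)\qquad\text{for }t\in D,
\end{equation}
and, for all $t\in[0,1]$,
\begin{gather}
\abs{\Gamma(s,b,t)-\Gamma(s,b',t)}\le\Lambda(s)\abs{b-b'},\qquad\psi(s-\beta t)e^{\Gamma(s,b,t)}\le mq(s),\label{eq:lip}\\
|\Gamma(s,b,t)-(b-\beta)\dot\Gamma(s,t)|\le L(b-\beta)^2.\label{eq:taylor}
\end{gather}
The \textit{canonical} deformation is given by \eqref{eq:onD} for all $t$, with $\dot\Gamma(s,t)=-t\ell'(s-\beta t)$.

Let $f$ and $I$ be as in \eqref{Cu}, with $\inf_I\abs f>0$. Let $g$ be the lower semicontinuous envelope of $\log\abs f$ on $I$. For $v\ge0$ define
\begin{gather*}
\Phi_t(s):=g(t)+\ell(s-\beta t),\qquad\lambda_{\pm v}(s):=\min_{t\in I}\bigl(\Phi_t(s)\pm v\dot\Gamma(s,t)\bigr),\\
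N_v:=2\lambda_0-\lambda_v-\lambda_{-v},\qquad\Omega(v):=\sup_{\beta,f,I}\int_{-\infty}^\infty q(s)N_v(s)\,ds.
\end{gather*}
As $\lambda_v$ is concave in $v$, both $N_v$ and $\Omega(v)$ are nonnegative and nondecreasing in $v$, and they vanish at $v=0$.

\begin{prop}\label{prop:twopoint}
There are constants $c_1,C_1>0$, independent of the design and the deformation, with the following property. Let $0<h\le c_1$ and $\tau:=(C_1h)^{1/\delta}$. Let $W:(0,1]\to[0,b_0]$ be nondecreasing, with $W(0+)=0$ and with $W(u)u^{-\delta}$ nonincreasing, and put $w:=(W-h)_+$. If
\begin{itemize}
\item[(a)] $W(u)^2+\Omega(w(u))\le c_1u^\delta$ for $0<u\le1$, and
\item[(b)] $n\int_0^\tau\min\bigl(1,h^2/W(u)^2\bigr)\,du\le c_1$,
\end{itemize}
then $\cR_n(h/2)\ge1/4$. For $W=0$, condition \eqref{eq:taylor} is not needed, so that the double exponential kernel is covered in this case.
\end{prop}

\begin{proof}
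Put $\beta_0:=\beta_-$ and $\beta_1:=\beta_-+h$. We take $c_1$ so small that $\beta_1\in\Theta$, $h\le b_0$ and $\tau\le1$. Let $U,S,\xi$ be independent, where $U$ is uniform on $(0,1)$, $S$ has density $q$, and $\xi$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. For $j=0,1$ define
\[
B_j:=\beta_0+jh\,1(U<\tau)+w(U)\xi,\qquad
X^j_t:=-\frac{Uq(S)}{\psi(S-\beta_jt)\exp\Gamma_j(S,B_j,t)},
\]
where $\Gamma_j$ is the deformation at $\beta_j$. Note that $\abs{B_j-\beta_j}\le\max(h,W(U))\le b_0$.

\textit{The distribution of $\bfX^j$ belongs to $\cP_{\beta_j}$.} Fix $j$, $f$ and $I$, and put $a:=\inf_I\abs f$. If $a=0$, both sides of \eqref{Cu} vanish. Otherwise put $\bar W:=W(ma)$; recall that $ma\le1$. The monotonicity properties of $W$ imply
\begin{equation}\label{eq:wlip}
\abs{w(u)-w(u')}\le\delta\bar W\abs{\log u-\log u'},\qquad u,u'\in(0,ma].
\end{equation}
We condition on $S=s$ and on $\xi$, and write $\Lambda=\Lambda(s)$ and
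\[
\varphi(b):=\frac1{q(s)}\inf_{t\in I}\left(\abs{f(t)}\psi(s-\beta_jt)e^{\Gamma_j(s,b,t)}\right).
\]
By \eqref{eq:lip}, we have $0<\varphi\le ma$, the function $\log\varphi$ has Lipschitz constant $\Lambda$, and $\varphi$ has Lipschitz constant $ma\Lambda$.

For $i=0,1$, let $A_i$ be the set of values $u$ of $U$ for which $\bfX^j>f$ on $I$ when $B_j$ is replaced by $\beta_i+w(u)\xi$. We compare $A_i$ with the interval $(0,u_i)$, where
\[
u_i:=\varphi\bigl(\beta_i+w(\varphi(\beta_i))\,\xi\bigr).
\]
A point $u$ in the symmetric difference lies between $u_i$ and $\varphi(\beta_i+w(u)\xi)$. Hence $u\le ma$ and $\abs{\log u-\log\varphi(\beta_i)}\le\Lambda\bar W$. By \eqref{eq:wlip}, this implies
\[
\abs{u-u_i}\le ma\Lambda\abs{w(u)-w(\varphi(\beta_i))}\le\delta ma\Lambda^2\bar W^2.
\]
So the symmetric difference has measure at most $Ca\Lambda^2\bar W^2$. From \eqref{eq:wlip} we also get $\abs{u_1-u_0}\le Ca\Lambda^2h$.

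The set of those $u$ for which $\bfX^j>f$ on $I$ equals $A_j$ if $j=0$ or $\tau>ma$. In the remaining case it differs from $A_1$ by a subset of the symmetric difference of $A_0$ and $A_1$. Consequently,
\begin{equation}\label{eq:freeze}
\abs{P(\bfX^j>f\text{ on }I\mid S=s,\xi)-u_j}\le Ca\Lambda^2\bigl(\bar W^2+h\,1(\tau\le ma)\bigr).
\end{equation}

Now let $0\le v\le w(ma)$ and $z_\pm:=\log\varphi(\beta_j\pm v)-\log\varphi(\beta_j)$. Then $\abs{z_\pm}\le\Lambda v$, and \eqref{eq:taylor} gives $\abs{z_++z_-+N_v(s)}\le2Lv^2$. Expanding the exponential function, we obtain
\[
\abs{\varphi(\beta_j+v)+\varphi(\beta_j-v)-2\varphi(\beta_j)}\le Ca\bigl(N_{w(ma)}(s)+\Lambda^2\bar W^2\bigr).
\]
Since $\xi$ is symmetric, the mean of $u_j$ over $\xi$ differs from $\varphi(\beta_j)$ by at most this amount. The integral of $\varphi(\beta_j)$ with respect to $q(s)\,ds$ is $T_{\beta_j}(f,I)$. With \eqref{eq:freeze} and (a) we conclude that
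\begin{align*}
\abs{P(\bfX^j>f\text{ on }I)-T_{\beta_j}(f,I)}&\le Ca\bigl(\bar W^2+\Omega(w(ma))+h\,1(\tau\le ma)\bigr)\\
&\le Ca\,(c_1+1/C_1)(ma)^\delta.
\end{align*}
We have $a\le\norm f_\infty$ and $T_{\beta_j}(f,I)\ge2a\Psi(-\beta_+/2)$. Thus \eqref{Cu} holds if $C_1$ is large and $c_1$ is small. Moreover, $B_j=\beta_j$ when $U$ is small. So the far tail of $\bfX^j$ is exactly that of the GPP, and \eqref{C} holds with $K=0$.

\textit{The two samples are close.} By \eqref{eq:onD}, we have $X^j_t=-Uq(S)/\psi(S-B_jt)$ for $t\in D$. This is the same function of $(U,S,B_j)$ for $j=0$ and $j=1$. Given $U=u$ and $S$, the distributions of $B_0$ and $B_1$ coincide if $u\ge\tau$. For $u<\tau$, their squared Hellinger distance $\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ is at most
\[
\min\left(2,\frac{\pi^2h^2}{4w(u)^2}\right)\le\pi^2\min\left(1,\frac{h^2}{W(u)^2}\right),
\]
because the derivative of $\cos(\pi x/2)$ has squared $L_2[-1,1]$-norm $\pi^2/4$. The squared Hellinger distance is subadditive for product measures. By (b), the total variation distance between the two samples is therefore at most $\pi c_1^{1/2}$, which is at most $1/2$ for small $c_1$. The two error probabilities of any test then add up to at least $1/2$, and the assertion follows by Le~Cam's two-point argument; see \citet[Chapter~2]{tsybakov09}.
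\end{proof}

\begin{cor}\label{cor:small}
Suppose that, along some subsequence of sample sizes, there are for every $A>0$ deformations, possibly depending on $n$, with $\Omega(An^{-\delta})=o(n^{-\delta})$. Then $n^{-\delta}$ is not attainable.
\end{cor}

\begin{proof}
Fix $A>0$, and take $h:=2An^{-\delta}$ and $W(u):=A'\min(u,\tau)^\delta$. The left side of (b) equals
\[
(2AC_1)^{1/\delta}\int_0^1\min\bigl(1,(A'C_1u^\delta)^{-2}\bigr)\,du,
\]
which is at most $c_1$ if the constant $A'$ is large. We have $W\le A'C_1h\to0$, and thus $W(u)^2=o(u^\delta)$ uniformly in $u$ as $n\to\infty$. If $w(u)>0$, then $h<A'u^\delta$, and with suitable deformations $\Omega(w(u))\le\Omega(A'C_1h)=o(h)=o(u^\delta)$. So (a) holds eventually along the subsequence, and $\cR_n(An^{-\delta})\ge1/4$ there. As $A$ was arbitrary, the assertion follows.
\end{proof}

It remains to bound $\Omega$. Let $\ell\in C^2(\R)$ and put $p_t(s):=\Phi_t'(s)=\ell'(s-\beta t)$. Let $t_\pm=t_\pm(s)$ be the smallest minimizers in the definition of $\lambda_{\pm v}(s)$. Then
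\begin{gather}
N_v(s)\le v|\dot\Gamma(s,t_+)-\dot\Gamma(s,t_-)|\le2v\Lambda(s),\label{eq:Nv}\\
\Phi_{t_\pm}(s)\le\Phi_{t'}(s)+v|\dot\Gamma(s,t_\pm)-\dot\Gamma(s,t')|,\qquad t'\in I.\label{eq:near}
\end{gather}
The points $t_+$ and $t_-$ may be far apart. The next lemma shows that their \textit{slopes} are close on average, whatever the threshold function is.

\begin{lemma}\label{lem:slope}
Let $J$ be a compact interval of length $\abs J$, and let $\alpha>0$. Suppose that
\[
v|\dot\Gamma(s,t)-\dot\Gamma(s,t')|\le L\alpha^2+\frac\alpha2\abs{p_t(s)-p_{t'}(s)},\qquad s\in J,\ t,t'\in I.
\]
Then
\[
\int_J|p_{t_+}(s)-p_{t_-}(s)|\,ds\le L\alpha\,(12\abs J+2\beta_+).
\]
\end{lemma}

\begin{proof}
Let $t_0(s)$ be the smallest minimizer of $t\mapsto\Phi_t(s)$, and put $p^*(s):=p_{t_0(s)}(s)$. Fix $s\in J$ and $t\in\set{t_+,t_-}$, and let $t':=t_0(s+\alpha)$. From $\Phi_{t'}(s+\alpha)\le\Phi_t(s+\alpha)$, Taylor's formula and \eqref{eq:near} we get
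\[
\alpha\bigl(p_{t'}(s)-p_t(s)\bigr)\le\Phi_t(s)-\Phi_{t'}(s)+L\alpha^2\le2L\alpha^2+\frac\alpha2\abs{p_t(s)-p_{t'}(s)}.
\]
Hence $p_t(s)\ge p_{t'}(s)-4L\alpha\ge p^*(s+\alpha)-5L\alpha$. In the same way, $p_t(s)\le p^*(s-\alpha)+5L\alpha$. Therefore
\[
|p_{t_+}(s)-p_{t_-}(s)|\le p^*(s-\alpha)-p^*(s+\alpha)+10L\alpha.
\]
If $s_1$ is the left endpoint of $J$, then
\[
\int_J\bigl(p^*(s-\alpha)-p^*(s+\alpha)\bigr)\,ds=\int_{s_1-\alpha}^{s_1+\alpha}\bigl(p^*(s)-p^*(s+\abs J)\bigr)\,ds\le2\alpha L(\abs J+\beta_+).\qedhere
\]
\end{proof}

Since $|\dot\Gamma|\le\Lambda$, the lemma applies on $J=[-R,R]$ to every deformation, with $\alpha$ a multiple of $\sqrt v$. This yields
\begin{equation}\label{eq:sqrt}
\int_{-R}^R|p_{t_+}(s)-p_{t_-}(s)|\,ds\le C_R\sqrt v.
\end{equation}
By \eqref{eq:Nv} and $\int q\Lambda<\infty$, we have $\Omega(v)=o(v)$ as soon as
\begin{equation}\label{eq:crit}
\dot\Gamma(s,t_+)-\dot\Gamma(s,t_-)\to0\quad\text{in Lebesgue measure on each }[-R,R],\text{ uniformly in }\beta,f,I.
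\end{equation}

We are now ready for the main result of the paper.

\begin{theorem}\label{thm:main}
Assume \eqref{A}, and suppose that complete paths are observed.
\begin{itemize}
\item[(i)] There is $c>0$ such that $\cR_n(cn^{-\delta})\ge1/4$ for all large $n$.
\item[(ii)] The rate $n^{-\delta}$ is attainable, and hence is the minimax rate, if and only if $\psi$ is not strictly log-concave.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{prop:twopoint} with the canonical deformation and $W=0$. Condition (a) is trivial. Condition (b) reads $n\tau\le c_1$, which holds if $h$ is a small multiple of $n^{-\delta}$.

If $\ell$ is not strictly concave, then $n^{-\delta}$ is attainable by Theorem~\ref{thm:upper}. If $\ell$ is strictly concave, then $\ell'$ has a uniformly continuous inverse on compact intervals. So \eqref{eq:sqrt} implies that $t_+-t_-\to0$ in measure on $[-R,R]$ as $v\to0$, uniformly in $\beta,f,I$. This gives \eqref{eq:crit} for the canonical deformation, and Corollary~\ref{cor:small} applies.
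\end{proof}

For kernels like the normal density we obtain the exact rate.

\begin{theorem}\label{thm:normal}
Assume \eqref{A} and \eqref{N}. Then $\rho_n$ is the minimax rate for complete paths, and also for every fixed design with at least three sites.
\end{theorem}

\begin{proof}
In view of Proposition~\ref{prop:three}, it suffices to prove the lower bound for complete paths. Take the canonical deformation. By \eqref{N}, $\abs{p_t(s)-p_{t'}(s)}\ge c\abs{t-t'}$. For $s\in[i,i+1]$, $i\in\mathbb Z$, we therefore have
\[
|\dot\Gamma(s,t)-\dot\Gamma(s,t')|\le k_i\abs{p_t(s)-p_{t'}(s)},\qquad k_i:=C(1+\abs i).
\]
Lemma~\ref{lem:slope} with $\alpha=2k_iv$ and \eqref{eq:Nv} give $\int_i^{i+1}N_v(s)\,ds\le Ck_i^2v^2$. As $q$ decays exponentially, $\Omega(v)\le Cv^2$.

Condition (a) of Proposition~\ref{prop:twopoint} thus holds for $W(u)=\kappa u^{\delta/2}$ with a small constant $\kappa>0$. For small $h$,
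\[
\int_0^\tau\min\left(1,\frac{h^2}{\kappa^2u^\delta}\right)du\le C\begin{cases}h^{1+1/\delta},&\delta<1,\\ h^2\log(1/h),&\delta=1,\\ h^{2/\delta},&\delta>1.\end{cases}
\]
So (b) holds for large $n$ if $h$ is a small multiple of $\rho_n$.
\end{proof}

Complete paths do improve the rate if, for some $x_*>0$,
\begin{equation}\label{T}
\ell''(x)<0\text{ for }\abs x<x_*,\qquad\ell''(x)>0\text{ for }\abs x>x_*.\tag{T}
\end{equation}
The $t$ density with $\nu>0$ degrees of freedom has $\ell''(x)=(\nu+1)(x^2-\nu)/(\nu+x^2)^2$. It satisfies \eqref{A}, and it satisfies \eqref{T} with $x_*=\sqrt\nu$.

\begin{theorem}\label{thm:sites}
Assume \eqref{A} and \eqref{T}, and let $d_n\in\N$. There exist designs with at most $d_n$ sites on which $n^{-\delta}$ is attainable if and only if
\[
\liminf_{n\to\infty}d_n\,n^{-\delta/2}>0.
\]
In particular, no fixed finite design reaches the minimax rate $n^{-\delta}$ of complete paths.
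\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}, applied to the finest dyadic grid with at most $d_n$ points.

For necessity, pass to a subsequence with $d_n=o(n^{\delta/2})$, and let $D$ be any design with at most $d_n$ sites. Fix $A>0$ and put $v:=An^{-\delta}$ and $\eta:=(\sqrt v/d_n)^{1/2}$. Then
\[
\sqrt v/\eta\to0,\qquad d_n\eta\to0.
\]
By Corollary~\ref{cor:small}, it suffices to construct deformations that satisfy \eqref{eq:crit}.

\textit{The deformation.} By \eqref{T}, $\ell'$ is bounded and maps $[-x_*,x_*]$ homeomorphically onto $\ell'(\R)$. For $x\in\R$, let $\check x$ be the point of $[-x_*,x_*]$ with $\ell'(\check x)=\ell'(x)$. For $\abs x>x_*$ we have $\abs{\check x}<x_*$, and $\ell'$ takes the value $\ell'(x)$ only at $x$ and $\check x$.

Given $s$ and $t$, put $x:=s-\beta t$, and let $\check t$ be the point of $[0,1]$ closest to $(s-\check x)/\beta$. Thus $\check t$ is a continuous function of $s$, $\beta$ and $p_t(s)$. With $\omega(t):=(1-\operatorname{dist}(t,D)/\eta)_+$ define
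\[
\Gamma(s,b,t):=\omega(t)\bigl(\ell(s-bt)-\ell(s-\beta t)\bigr)-(1-\omega(t))(b-\beta)\,\check t\,p_t(s).
\]
Conditions \eqref{eq:onD}--\eqref{eq:taylor} hold; for the second part of \eqref{eq:lip} note that $\abs\Gamma\le\log2$. We have
\[
\dot\Gamma(s,t)=-\bigl(\check t+\zeta(s,t)\bigr)p_t(s),\qquad\zeta(s,t):=\omega(t)(t-\check t).
\]

Fix $R,\theta>0$; the constants below may depend on them. Put $\epsilon_n:=(\sqrt v/\eta)^{1/2}$. By \eqref{eq:sqrt},
\begin{equation}\label{eq:close}
|p_{t_+}(s)-p_{t_-}(s)|\le\epsilon_n\eta
\end{equation}
holds on $[-R,R]$ outside a set of measure at most $C\epsilon_n$. Where \eqref{eq:close} holds, $\check t_+-\check t_-\to0$ uniformly. So \eqref{eq:crit} follows once we show that the measure of
\[
\Sigma:=\set{s\in[-R,R]:\ \text{\eqref{eq:close} holds and }\abs{\zeta(s,t_+)-\zeta(s,t_-)}\ge\theta}
\]
tends to zero uniformly.

\textit{The two minimizers at a point of $\Sigma$.} Let $s\in\Sigma$. Denote $t_+$ and $t_-$ by $t$ and $t'$, in such an order that $\abs{\zeta(s,t)}\ge\theta/2$. Then $t$ is within $\eta$ of a site, and we assign $s$ to such a site. Moreover, $x=s-\beta t$ belongs to the compact set
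\[
\set{x:\ \abs x\le R+\beta_+,\ \abs{x-\check x}\ge\beta_-\theta/2},
\]
on which $\ell''(x)\ge c$ and $\ell''(\check x)\le-c$. By \eqref{eq:close} and compactness, the point $x':=s-\beta t'$ is for large $n$ within $C\epsilon_n\eta$ of $x$ or of $\check x$. In the first case, $\zeta(s,t)-\zeta(s,t')$ would be uniformly $o(1)$, because $\omega$ has Lipschitz constant $1/\eta$. This contradicts $s\in\Sigma$ for large $n$, so $x'$ is close to $\check x$.

It follows that $F:=\Phi_{t'}-\Phi_t$ satisfies $F''\le-c$ on $[s-c_2,s+c_2]$, for a constant $c_2>0$. We have $F(s)\le Cv$ by \eqref{eq:near}, and $\abs{F'(s)}\le\eta$ by \eqref{eq:close}. Hence
\begin{equation}\label{eq:Fup}
F(\sigma)\le Cv+\eta\abs{\sigma-s}-c(\sigma-s)^2,\qquad\abs{\sigma-s}\le c_2.
\end{equation}

\textit{The contribution of one site.} Let $\sigma\in\Sigma$ be assigned to the same site as $s$, with $\abs{\sigma-s}\le c_2$. Then one of the points $t_\pm(\sigma)$, say $\tilde t$, is within $2\eta$ of $t$. The derivative of $\Phi_{\tilde t}-\Phi_t$ is thus bounded by $2L\beta_+\eta$. Using \eqref{eq:near} first at $\sigma$ and then at $s$, we obtain
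\begin{align*}
F(\sigma)&\ge\Phi_{\tilde t}(\sigma)-\Phi_t(\sigma)-Cv\\
&\ge\Phi_{\tilde t}(s)-\Phi_t(s)-C\eta\abs{\sigma-s}-Cv\ \ge\ -C\bigl(v+\eta\abs{\sigma-s}\bigr).
\end{align*}
Since $v\le\eta^2$ for large $n$, comparison with \eqref{eq:Fup} gives $\abs{\sigma-s}\le C\eta$. In each interval of length $c_2$, the points assigned to one site therefore form a set of diameter at most $C\eta$. Consequently, $\Sigma$ has measure at most $Cd_n\eta\to0$.
\end{proof}

For kernels that are strictly log-concave but violate \eqref{N}, such as the logistic density, Theorem~\ref{thm:main} excludes the rate $n^{-\delta}$, but the exact minimax rate remains open.

\end{document}
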